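# GAUSSIAN FLUCTUATIONS OF THE TRAINING ERROR OF STABLE LINEAR ECHO STATE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the distribution of the training mean-square error of a linear echo-state network with $n$ nodes, $T>n$ training steps and Gaussian internal noise. We assume that the network is uniformly stable and that the noise-to-signal ratio exceeds a threshold exponentially small in $n$. For every nonzero deterministic target, the error is then within $C/\sqrt{\min(n,T-n)}$, in total variation, of a Gaussian law whose mean and variance solve deterministic equations. The ratio $n/T$ may tend to $0$ or to $1$, and the rate cannot be improved in general.

***Index Terms***— Echo-state networks, random matrices, central limit theorem, Stein's method.

## 1. INTRODUCTION

An echo-state network (ESN) [1] feeds a time series into a fixed recurrent network and learns only a linear readout of the states. When the nodes are noisy, two runs on the same data return different training errors. A description of its performance should therefore give both the typical error and its variation from run to run.

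Couillet, Wainrib, Sevi and Tiomoko Ali [2, 3] answered the first question for linear networks. Their theorem gives an almost sure deterministic equivalent of the training mean-square error (MSE), for contractive connectivity, a fixed noise level and $n/T\to c<1$. The variation between runs appears in [2] as simulated error bars. The later analysis [4], of a teacher–student model, also concerns first-order limits.

Central limit theorems are known for related resolvent forms with independent entries [5] or separable space–time covariance [6]. Closest to our model, Lahiry and Tieplova [7] prove one for debiased ridge regression on an autoregressive design, with a diagonal transition matrix having finitely many distinct entries. These works treat centered matrices with a fixed positive regularization. The ESN state matrix is non-centered, its covariance is not separable, and its readout is unregularized.

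This article upgrades the deterministic equivalent of [2] to a Gaussian approximation of the whole law of the MSE. Under a stability condition and a mild lower bound on the Gaussian noise (Assumption 1), we identify the variance and obtain the optimal worst-case rate in total variation. The result covers the regime of [2] and extends to the interpolation threshold, since it only needs $n$ and $T-n$ to be large. We know of no earlier limit law for this error.

## 2. MAIN RESULTS

### 2.1. Generic $W$

The state $x_t\in\mathbb R^n$ obeys
$$x_{t+1}=Wx_t+mu_{t+1}+\eta\varepsilon_{t+1},\qquad t\in\mathbb Z. \tag{1}$$
The matrix $W$, the vector $m$, the bounded scalar input $(u_t)$ and $\eta>0$ are deterministic. The $\varepsilon_t$ are independent $\mathcal N(0,I_n)$. We take the solution $x_t=\sum_{j\ge0}W^j(mu_{t-j}+\eta\varepsilon_{t-j})$. For $X=[x_0,\dots,x_{T-1}]$ and a deterministic target $r\in\mathbb R^T\setminus\{0\}$, the training MSE is
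$$E_\eta(u,r)=\min_\omega\tfrac1T\|r-X^{\mathsf T}\omega\|^2 .$$
Put $c=n/T$ and $A=T^{-1/2}\,\mathbb EX$. This is the signal matrix of [2, 3], without truncation of old inputs.

**Assumption 1 (Stability and noise floor)**

1. $1\le n<T$.
2. $\sum_{j\ge0}\|W^j\|\le\kappa$.
3. *At most $n/2$ singular values of $A$ exceed $\eta\sqrt{1-c}$.*

Throughout, $C,c_0,c_1,\dots$ are positive constants depending only on $\kappa$. Item 2 holds when $\|W\|\le1-1/\kappa$, but it also allows $\|W\|>1$. It forces $\|W^j\|\le1/2$ for some $j\le2\kappa$, hence $\|W^j\|\le C\exp(-j/C)$ for all $j$.

To interpret Item 3, let $J^q$ be the $T\times T$ matrix with entries $\boldsymbol\delta_{i+q,j}$. The columns of $A-W^jAJ^j$ lie in the span of $m,\dots,W^{j-1}m$ and of the first $j$ columns of $A$. The decreasingly ordered singular values therefore satisfy
$$\lambda_{2j+1}(A)\le\|W^j\|\,\|A\|. \tag{2}$$
So Item 3 holds whenever $\eta\sqrt{1-c}\ge\|W^{\lfloor n/4\rfloor}\|\,\|A\|$. Since $1-c\ge1/(n+1)$, it suffices that $\eta\ge C\exp(-n/C)\|A\|$.

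Let $S_q=\sum_{j\ge0}W^j(W^{j+q})^{\mathsf T}$ for $q\ge0$, and $S_{-q}=S_q^{\mathsf T}$. Define
$$\Phi(B)=\frac1T\sum_q\operatorname{tr}(S_q^{\mathsf T}B)J^q,\qquad \Psi(B)=\frac1T\sum_q\operatorname{tr}(J^{-q}B)S_q .$$
For $B$ with diagonal blocks $B_{11},B_{22}$ of sizes $T,n$, put $\Sigma[B]=\operatorname{diag}(\Phi(B_{22}),\Psi(B_{11}))$. Consider the system, in $\mathcal R\succeq0$ and $\tilde{\mathcal R}\succ0$,
$$\mathcal M=\begin{pmatrix}I_T+\mathcal R&A^{\mathsf T}/\eta\\ A/\eta&-\tilde{\mathcal R}\end{pmatrix}^{-1},\qquad \mathcal R=-\Phi(\mathcal M_{22}),\qquad\tilde{\mathcal R}=\Psi(\mathcal M_{11}). \tag{3}$$
With $y=T^{-1/2}\mathcal M\binom r0$, define $\mu$, a symmetric matrix $\Xi$, and $s\ge 0$ by
$$\mu=\tfrac1Tr^{\mathsf T}\mathcal M_{11}r,\qquad \Xi=\Sigma[yy^{\mathsf T}+\mathcal M\Xi\mathcal M],\qquad s^2=2y^{\mathsf T}\Xi y. \tag{4}$$

**Theorem 1 (Law of the MSE)** *Under Assumption 1, the equations (3) and (4) have unique solutions, and*
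$$d_{\rm TV}\big(E_\eta(u,r),\,\mathcal N(\mu,s^2)\big)\le\frac C{\sqrt{\min(n,T-n)}} . \tag{5}$$
*Moreover,*
$$s^2\ge\frac{c\,\mu^2}{C(T-n)},\qquad\Big|s^2-\frac{2\mu^2}{T-n}\Big|\le\frac{C\mu^2}T. \tag{6}$$

**Outline of Proof.** The MSE is a quadratic form in the inverse of a block matrix that is affine in the noise. System (3) is its matrix Dyson equation [8, 9] at spectral parameter zero. This equation becomes unstable as $c\to1$. We restore stability with two exact identities: the projector onto $\ker X$ has trace $T-n$, and it equals its own square. Moment recursions in the style of [10] then control the inverse and the Stein kernel of the MSE, and Stein's method concludes as in [11, 12]. Section 4 gives the complete proof, and those of the corollaries.

The constant in (5) does not depend on $\eta$, on the input or on the target. The equation for $\Xi$ is linear, and is of the same type as the one used for the test error in [3].

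Unlike the system of [2], (3) involves $A$. Let $(\mathcal R^\circ,\tilde{\mathcal R}^\circ)$ solve (3) with $A=0$. The equivalent of [2, Theorem 1], with $c$ read as $n/T$, is
$$\mu^\circ=\tfrac1Tr^{\mathsf T}\big(I_T+\mathcal R^\circ+\eta^{-2}A^{\mathsf T}(\tilde{\mathcal R}^\circ)^{-1}A\big)^{-1}r .$$

**Corollary 1 (Centering at $\mu^\circ$)** *Under Assumption 1, with $L=\log(2+\|A\|/\eta)$, we have $|\mu^\circ-\mu|\le C\mu L/T$ and*
$$d_{\rm TV}\big(E_\eta(u,r),\,\mathcal N(\mu^\circ,s^2)\big)\le\frac C{\sqrt{\min(n,T-n)}}+\frac{CL}{\sqrt n}.$$

In the regime of [2], $\eta$ is fixed, $\|A\|$ is bounded, $\limsup\|W\|<1$ and $\lim c<1$. Assumption 1 then holds for large $n$, and the bound is $O(n^{-1/2})$. The almost sure convergence proved there also follows, from the fourth moment in Lemma 5 below and the Borel–Cantelli lemma.

### 2.2. Orthogonal $W$

The variance has a closed form when $W$ is a multiple of an orthogonal matrix with equidistributed spectrum. This includes cyclic shifts and, almost surely, Haar matrices drawn independently of the noise.

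**Corollary 2 (Orthogonal $W$)** *Let $W=\sigma O$, with $\sigma\in(0,1)$ fixed, $O$ orthogonal and $n^{-1}\operatorname{tr}O^q\to0$ for each $q\ne0$. Let $n\to\infty$ with $\lim c\in(0,1)$ and $\|A\|/\eta$ bounded. Put*
$$\bar r=T^{-1/2}\Big(I_T+\frac{1-\sigma^2}{\eta^2}A^{\mathsf T}A\Big)^{-1}r,\quad \alpha_q=\bar r^{\mathsf T}J^q\bar r,\quad\beta_q=\frac{1-\sigma^2}{\eta^2}\sigma^{|q|}\,\bar r^{\mathsf T}A^{\mathsf T}O^qA\bar r .$$
*Then $\mu\sim(1-c)(\alpha_0+\beta_0)$ and*
$$s^2\sim\frac{2(1-c)^2}T\sum_{q\in\mathbb Z}\left[\frac{(\alpha_q+\beta_q)^2}{1-c\sigma^{2|q|}}-\alpha_q^2\right]. \tag{7}$$

The mean involves only lag zero, whereas the variance involves all lags. For example, take $A=0$ and $\|r\|^2=T$, so that $\mu\sim1-c$ for every target. A target with vanishing autocorrelations gives $Ts^2\sim2c(1-c)$. A constant target gives
$$Ts^2\sim2(1-c)^2\sum_q\frac{c\sigma^{2|q|}}{1-c\sigma^{2|q|}},$$
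which is more than six times larger at $c=1/2$, $\sigma=0.9$.

### 2.3. Zero $W$ and optimality of the rate

Take $W=0$, $u=0$ and $\|r\|^2=T$. The kernel of $X$ is uniformly distributed, so the MSE has law $\mathrm{Beta}(\frac{T-n}2,\frac n2)$. Here $\mu=1-c$ and $s^2=2c(1-c)/T$.

Let $N=\min(n,T-n)\to\infty$ with $|c-\frac12|\ge\frac14$. By Stirling's formula, the density $p$ of $(E_\eta-\mu)/s$ is bounded below on $[-1,1]$. On that interval,
$$(\log p)'''(t)=s^3\left[\frac{T-n-2}{(1-c+st)^3}-\frac{n-2}{(c-st)^3}\right]$$
has constant sign and exact order $N^{-1/2}$. For any Gaussian density $\varphi$, the function $\log(p/\varphi)$ has the same third derivative. Third differences of step $1/2$ show that $|\log(p/\varphi)|$ is at least of order $N^{-1/2}$ on a set of measure at least $1/2$. The distance to *every* Gaussian law is thus at least of order $N^{-1/2}$, which matches (5).

## 3. CONCLUDING REMARKS

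Under Assumption 1, Theorem 1 gives error bars without simulation: the probability of any event concerning the MSE can be read from $\mathcal N(\mu,s^2)$, up to the error (5).

Near interpolation the fluctuations become universal. If $\kappa$ is fixed, $n/T\to1$ and $T-n\to\infty$ arbitrarily slowly, then (5) and (6) give
$$\sqrt{\tfrac{T-n}2}\,\Big(\frac{E_\eta(u,r)}\mu-1\Big)\longrightarrow\mathcal N(0,1)$$
in total variation. The connectivity, the input and the target then act only through $\mu$.

The bound (5) is uninformative for bounded $T-n$. The Beta example suggests a chi-square limit there, which we do not prove. Non-Gaussian noise and non-linear activations are also not covered.

## 4. PROOFS

### 4.1. Normalization

Put $k=T-n$ and $\delta=1-c=k/T$. Constants implicit in $\lesssim$ and $\asymp$ depend only on $\kappa$. In matrix expressions, scalars stand for multiples of the identity.

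Replace $X$ by $X/(\eta\sqrt T)$ and $A$ by $A/\eta$. The MSE is unchanged, and **at least $n/2$ eigenvalues of $AA^{\mathsf T}$ are at most $\delta$**. We have $X=A+Z$, where $Z$ is centered Gaussian with $\mathbb EZ_{is}Z_{jt}=T^{-1}[S_{t-s}]_{ij}$. Thus $\Phi(B)=\mathbb EZ^{\mathsf T}BZ$ and $\Psi(B)=\mathbb EZBZ^{\mathsf T}$. In particular, $\Sigma$ preserves the semidefinite order and $\operatorname{tr}(\Sigma[B]B')=\operatorname{tr}(B\Sigma[B'])$.

Let $B\in\mathbb R^{n\times T}$ have columns $b_t$, extended by zero. Then $\sqrt T\operatorname{tr}(B^{\mathsf T}Z)=\sum_tg_t^{\mathsf T}\varepsilon_t$, where $g_t=\sum_j(W^j)^{\mathsf T}b_{t+j}$ and $b_t=g_t-W^{\mathsf T}g_{t+1}$. Since $1+\|W\|\le\kappa$,
$$\kappa^{-2}\|B\|_F^2\le T\operatorname{Var}\operatorname{tr}(B^{\mathsf T}Z)\le\kappa^2\|B\|_F^2. \tag{8}$$
Consequently, for $B\succeq0$ of the appropriate size,
$$\kappa^{-2}\tfrac1T\operatorname{tr}B\preceq\Phi(B),\Psi(B)\preceq\kappa^2\tfrac1T\operatorname{tr}B. \tag{9}$$

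Let $\mathbf Z=\begin{pmatrix}0&Z^{\mathsf T}\\Z&0\end{pmatrix}$. Let $\mathbf Z'$ be an independent copy, and $\mathbb E'$ the expectation over it. Let $(K_\iota,L_\iota)$ run through the pairs $(\operatorname{diag}(J^q,0),\operatorname{diag}(0,S_q))$, $|q|<T$, and the same pairs in reverse order. Then $\sum_\iota\|K_\iota\|\|L_\iota\|\le2\kappa^2$, and
$$\begin{gathered}\mathbb E\,\mathbf Z_{ij}\mathbf Z_{i'j'}=\frac1T\sum_\iota\big([K_\iota]_{ii'}[L_\iota]_{jj'}+[K_\iota]_{ij'}[L_\iota]_{ji'}\big),\\ \Sigma[B]=\frac1T\sum_\iota\operatorname{tr}(L_\iota^{\mathsf T}B)K_\iota,\qquad\mathbb E'\mathbf Z'B\mathbf Z'=\Sigma[B]+\frac1T\sum_\iota K_\iota B^{\mathsf T}L_\iota .\end{gathered} \tag{10}$$
Hence $\|\Sigma[B]\|\lesssim\|B\|_*/T$, where $\|\cdot\|_*$ is the nuclear norm.

### 4.2. The deterministic equations

For $\Theta'=\operatorname{diag}(a',b')\succ0$, set
$$M(\Theta')=\begin{pmatrix}a'&A^{\mathsf T}\\A&-b'\end{pmatrix}^{-1},\qquad H_0=\begin{pmatrix}\delta I_T&A^{\mathsf T}\\A&0\end{pmatrix}.$$
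The diagonal blocks of $M(\Theta')$ are $M_1'$ and $-M_2'$, where
$$M_1'=(a'+A^{\mathsf T}b'^{-1}A)^{-1},\qquad M_2'=(b'+Aa'^{-1}A^{\mathsf T})^{-1}.$$
With $I_\pm=\operatorname{diag}(I_T,-I_n)$, the symmetric part of $I_\pm M(\Theta')^{-1}$ is $\Theta'$. So, for any $A$,
$$\|M(\Theta')\|\le\|\Theta'^{-1}\|,\qquad M(\Theta')\Theta'M(\Theta')=\operatorname{diag}(M_1',M_2'). \tag{11}$$
Put $a=\delta(I_T+\mathcal R)$, $b=\tilde{\mathcal R}/\delta$, $\Theta=\operatorname{diag}(a,b)$ and $M=M(\Theta)$. System (3) becomes
$$a=\delta+\Phi(M_2),\quad b=\Psi(M_1),\qquad\text{that is,}\quad M^{-1}=H_0-\Sigma[M]. \tag{12}$$
Define the residual
$$\operatorname{res}(\Theta')=\big\|M(\Theta')^{-1}-H_0+\Sigma[M(\Theta')]\big\|+\big|\tfrac1T\operatorname{tr}M_1'-1\big| .$$

**Lemma 1 (Stability)**

(i) *System (12) has a unique solution $\Theta\succ0$. It satisfies $\Theta\asymp1$, $\operatorname{tr}M_1=T$ and $\operatorname{tr}M_2^2\gtrsim n$.*

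(ii) *For block diagonal $\Theta'\succ0$, $\|\Theta'-\Theta\|\lesssim(1+\|\Theta'\|)\operatorname{res}(\Theta')$.*

(iii) *For symmetric block diagonal $\Delta$, $\|\Delta\|\lesssim\|\Delta-\Sigma[M\Delta M]\|+\frac1T|\operatorname{tr}[M\Delta M]_{11}|$.*

**Proof.** *Existence.* The diagonal blocks of $M(\Theta')^{-1}M(\Theta')=I$ give $\operatorname{tr}(a'M_1')-\operatorname{tr}(b'M_2')=k$. For $\gamma>0$, apply Brouwer's theorem on the set $\delta\preceq a\preceq\delta+\kappa^2/\gamma$, $\gamma\preceq b\preceq\gamma+\kappa^2/\delta$. It yields a solution of $a=\delta+\Phi(M_2)$, $b=\gamma+\Psi(M_1)$.

For this solution the trace identity reads $\delta\operatorname{tr}M_1=k+\gamma\operatorname{tr}M_2$. Hence $\operatorname{tr}M_1\ge T$, $b\succeq\kappa^{-2}$ and $a\preceq C$. A limit point as $\gamma\to0$ solves (12). The same identity with $\gamma=0$ shows that every solution has $\operatorname{tr}M_1=T$, and so has zero residual.

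*Bounds.* Suppose $\epsilon=\operatorname{res}(\Theta')\le c_0$, with $c_0$ small. By (9), $b'\asymp1$. Thus $t_0=\delta+\frac1T\operatorname{tr}M_2'\lesssim1$, and
$$\kappa^{-2}t_0-\epsilon\preceq a'\preceq\kappa^2t_0+\epsilon .$$
At least $T/2$ eigenvalues of $A^{\mathsf T}A$ are at most $\delta$, so $2\ge\frac1T\operatorname{tr}M_1'\gtrsim(t_0+\epsilon)^{-1}$. For small $c_0$ this gives $t_0\asymp1$, hence $\Theta'\asymp1$. In particular, any solution has $\Theta\asymp1$. Then $M_2^{-1}$ has at least $n/2$ eigenvalues below $C$, so $\operatorname{tr}M_2^2\gtrsim n$.

*Contraction.* We compare $\Theta'$ with a solution $\Theta$ in Thompson's metric [13]. Keep $\epsilon\le c_0$, and let $t=1+\tau\le C$ be the least number with $\Theta/t\preceq\Theta'\preceq t\Theta$. Suppose $\tau>K\epsilon$, with $K$ a large constant.

The matrices $tM_1-M_1'$ and $M_1'-M_1/t$ are positive semidefinite, with traces at least $T(\tau/t-\epsilon)$. Applying $\Psi$ and (9) gives
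$$b/t+c_1\tau\preceq b'\preceq tb-c_1\tau .$$
Therefore $M_2^{-1}/t+c_1\tau\preceq M_2'^{-1}\preceq tM_2^{-1}-c_1\tau$. Since $\|M_2\|\lesssim1$, inversion gives
$$M_2/t+c_2\tau M_2^2\preceq M_2'\preceq tM_2-c_2\tau M_2^2 .$$
Applying $\Phi$ and using $\operatorname{tr}M_2^2\gtrsim n$, we obtain
$$a/t+\tau(\delta/t+c_3c)-\epsilon\preceq a'\preceq ta-\tau(\delta+c_3c)+\epsilon .$$
As $\delta+c=1$, for large $K$ we get $\Theta/t\prec\Theta'\prec t\Theta$. This contradicts the minimality of $t$. Hence $\tau\le K\epsilon$, which proves uniqueness and (ii) for $\epsilon\le c_0$. For $\epsilon>c_0$, (ii) is trivial.

Finally, $M(\Theta+tI_\pm\Delta)^{-1}=M^{-1}+t\Delta$. Apply (ii) to $\Theta+tI_\pm\Delta$, divide by $t$ and let $t\downarrow0$ to get (iii). ∎

Let $D_\delta=\operatorname{diag}(\delta^{1/2}I_T,\delta^{-1/2}I_n)$. Then $M=D_\delta^{-1}\mathcal MD_\delta^{-1}$ and $\Sigma[D_\delta^{-1}BD_\delta^{-1}]=D_\delta\Sigma[B]D_\delta$. Replace $y$ by $D_\delta^{-1}y$ and $\Xi$ by $D_\delta\Xi D_\delta$. With $\rho=\sqrt{\delta/T}\binom r0$, the definitions (4) become
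$$y=\tbinom vw=M\rho,\quad\mu=\rho^{\mathsf T}y,\quad\Xi=\Sigma[\mathcal U],\quad\mathcal U=yy^{\mathsf T}+M\Xi M,\quad s^2=2y^{\mathsf T}\Xi y .$$
By (11), $\mu=y^{\mathsf T}\Theta y\asymp\|y\|^2$.

**Lemma 2 (Variance)** *The matrix $\Xi$ exists and is unique. Moreover $\operatorname{tr}\mathcal U_{11}=\mu/\delta$, $s^2\gtrsim\mu(c\mu+\|w\|^2)/k$, and (6) holds.*

**Proof.** The map $\mathcal L=\Sigma[M\cdot M]$ preserves order. By (11) and (12), $\mathcal L\Theta=\Theta-\delta\operatorname{diag}(I_T,0)$. Since $\Psi(M_1^2)\succ0$, it follows that $\mathcal L^2\Theta\prec\Theta$. So $\mathcal L$ has spectral radius below one on symmetric matrices, and $\Xi=\sum_{j\ge0}\mathcal L^j\Sigma[yy^{\mathsf T}]\succeq0$.

Self-adjointness of $\Sigma$ gives, for symmetric $\Delta$,
$$\delta\operatorname{tr}[M\Delta M]_{11}=\operatorname{tr}\big(M\Theta M(\Delta-\mathcal L\Delta)\big). \tag{13}$$
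For $\Delta=\Xi$, the right side equals $y^{\mathsf T}(\mathcal L\Theta)y=\mu-\delta\|v\|^2$. Thus $\operatorname{tr}\mathcal U_{11}=\mu/\delta$. By (9),
$$\Xi_{22}\asymp\mu/k,\qquad\Xi_{11}\gtrsim\tfrac1T\operatorname{tr}(M_2\Xi_{22}M_2)\gtrsim c\mu/k .$$
This proves the lower bounds on $s^2$.

For $\Delta=\Xi-(\mu/k)\Theta$, we have $\|\Delta-\mathcal L\Delta\|\lesssim\mu/T$ and $\operatorname{tr}[M\Delta M]_{11}=-\|v\|^2$. Lemma 1(iii) gives $\|\Delta\|\lesssim\mu/T$, which completes (6). ∎

### 4.3. A priori bounds

Write $U=\mathcal O(t)$ if, for every $p$, we have $\|U\|_{L^p}\le C_pt$ whenever $k\ge k_p$, with $C_p,k_p$ depending only on $p$ and $\kappa$. Such bounds can be multiplied, by Hölder's inequality, and summed, by Minkowski's. Only finitely many moments are ultimately used, and (5) is trivial for bounded $k$. We may therefore take $k$ larger than a constant.

Let $Y=(XX^{\mathsf T})^{-1}$, $P=I_T-X^{\mathsf T}YX$, and
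$$G=(H_0+\mathbf Z)^{-1}=\begin{pmatrix}P/\delta&X^{\mathsf T}Y\\YX&-\delta Y\end{pmatrix},\qquad\xi=\tbinom{\xi_1}{\xi_2}=G\rho,\qquad F=\rho^{\mathsf T}\xi=E_\eta(u,r).$$
Since $P$ is a projector of rank $k$,
$$\operatorname{tr}G_{11}=T,\qquad\|\xi_1\|^2=F/\delta. \tag{14}$$
Put $\hat\Theta=\operatorname{diag}(\delta+\delta\Phi(Y),\Psi(P)/\delta)$ and $\hat M=M(\hat\Theta)=(H_0-\Sigma[G])^{-1}$.

**Lemma 3 (Size of $G$)** *For deterministic unit vectors $z,z'$:*

(i) $\|G\|=\mathcal O(\delta^{-1})$, $\ z^{\mathsf T}\xi=\sqrt F\,\mathcal O(1)$ *and* $\|\xi\|=\sqrt F\,\mathcal O(\delta^{-1/2})$.

(ii) $\|\hat\Theta\|+\|\hat M\|=\mathcal O(1)$, $\ z^{\mathsf T}Gz'=\mathcal O(1)$, $\ \|Gz\|=\mathcal O(\delta^{-1/2})$ *and* $\|G\|_F^2=\mathcal O(T/\delta)$.

**Proof.** *Step 1: inverse moments.* By (8), we may write $X=X_0+(\kappa^2T)^{-1/2}\Omega$, with $\Omega$ standard Gaussian and independent of $X_0$. For unit vectors $e\in\mathbb R^T$ and $h\in\mathbb R^n$, put $X_e=X(I-ee^{\mathsf T})$ and $Y_e=(X_eX_e^{\mathsf T})^{-1}\succeq Y$.

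The number $1/h^{\mathsf T}Y_eh$ is the squared distance from $X_e^{\mathsf T}h$ to $X_e^{\mathsf T}h^\perp$, a subspace of codimension $k$ in $e^\perp$. Conditioning on $X_0$ and $(I-hh^{\mathsf T})\Omega$ shows that it stochastically dominates $\chi_k^2/(\kappa^2T)$.

Following the idea of [14], test $Y_e$ against an independent standard Gaussian vector. For $p=\lfloor k/4\rfloor$, this gives
$$(p/3)^p\,\mathbb E\|Y_e\|^p\le\mathbb E\chi_1^{2p}\;\mathbb E\|Y_e\|^p\le(\kappa^2T)^p\,\mathbb E\chi_n^{2p}\;\mathbb E\chi_k^{-2p}\le(2\kappa^2T^2/k)^p .$$
Hence
$$h^{\mathsf T}Y_eh=\mathcal O(\delta^{-1}),\qquad\|Y_e\|=\mathcal O(\delta^{-2}). \tag{15}$$
This bounds $\|G\|$, and also $\|\hat\Theta\|$ by (9). The Sherman–Morrison formula gives
$$e^{\mathsf T}Pe=\frac1{1+(Xe)^{\mathsf T}Y_eXe},\qquad Y_e=Y+\frac{(YXe)(YXe)^{\mathsf T}}{e^{\mathsf T}Pe}. \tag{16}$$
With $e=r/\|r\|$, we get $\xi_2\xi_2^{\mathsf T}\preceq\delta FY_e$. Also $\xi_1\xi_1^{\mathsf T}\preceq FP/\delta$, by Cauchy–Schwarz. Steps 2 and 3 will show that, for every deterministic unit $e$,
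$$e^{\mathsf T}Pe=\mathcal O(\delta),\qquad(1+\tfrac1T\operatorname{tr}Y)^{-1}=\mathcal O(\delta). \tag{17}$$

Granting (17), part (i) follows from (14) and (15). The bound on $\hat M$ follows from (9) and (11). Applying (i) with $\binom e0$ in place of $\rho$ bounds $z^{\mathsf T}G\binom e0$ and $\|G\binom e0\|$. The block $G_{22}=-\delta Y$ and the norm $\|G\binom0h\|^2\le h^{\mathsf T}Yh\,(1+\delta^2\|Y\|)$ are bounded by (15). Summing over a basis bounds $\|G\|_F^2$.

*Step 2: $X$ has many small singular values.* Since (17) is trivial for $\delta\ge1/2$, assume $n>T/2>k$. For $\gamma>0$, put
$$Y^\gamma=(XX^{\mathsf T}+\gamma)^{-1},\qquad\nu=\nu(\gamma)=\gamma\operatorname{tr}Y^\gamma,\qquad P^\gamma=I_T-X^{\mathsf T}Y^\gamma X\succeq0 .$$
Then $\operatorname{tr}P^\gamma=k+\nu$ and $\|Y^\gamma X\|_F^2\le\operatorname{tr}Y^\gamma$.

Let $\Pi$ be an orthogonal projector of rank at least $n/2$ with $\|A^{\mathsf T}\Pi\|^2\le\delta$. Expand $\operatorname{tr}\Pi=\operatorname{tr}\Pi Y^\gamma(\gamma+XA^{\mathsf T}+XZ^{\mathsf T})$. The middle term is at most $\sqrt{n\delta\operatorname{tr}Y^\gamma}\le n/4+\delta\operatorname{tr}Y^\gamma$. Hence
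$$n/4\le\nu+\delta\operatorname{tr}Y^\gamma+\operatorname{tr}(\Pi Y^\gamma XZ^{\mathsf T}).$$

Multiply by $\exp(-\nu)$, take expectations, and integrate the last term by parts. The derivatives in a direction $Z'$ are
$$\partial(Y^\gamma X)=Y^\gamma Z'P^\gamma-Y^\gamma XZ'^{\mathsf T}Y^\gamma X,\qquad\partial\nu=-2\gamma\operatorname{tr}\big((Y^\gamma)^2XZ'^{\mathsf T}\big).$$
The first resulting term is at most $C(k+\nu)\operatorname{tr}Y^\gamma/T$, by (9). The other two are at most $C\operatorname{tr}Y^\gamma/T$, by (10) and (8). Thus
$$\frac n4\,\mathbb E\exp(-\nu)\le\mathbb E\Big[\exp(-\nu)\Big(\nu+\frac{C\nu(k+\nu)}{T\gamma}\Big)\Big].$$
For $\gamma\le1$, the inequality $\nu\le n/8+2\nu^2/n$ turns this into
$$\ell^2\,\mathbb E\exp(-\nu)\le\mathbb E[(k+\nu)^2\exp(-\nu)],\qquad\ell=c_4T\sqrt\gamma .$$
Split the right side according to whether $k+\nu\le\ell/2$. For $\ell\ge4$, it is at most $\frac{\ell^2}4(\mathbb E\exp(-\nu)+\exp(k-\ell/2))$. Markov's inequality now gives
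$$\mathbb P(\nu(\gamma)\le k)\le\exp(2k-\ell/2),$$
which is trivially true for $\ell<4$. Let $\gamma_*$ solve $\nu(\gamma_*)=k$. Since $\nu$ is increasing, this tail bound shows that $\zeta=\min(\gamma_*,1)=\mathcal O(\delta^2)$.

*Step 3: proof of (17).* Since $\operatorname{tr}Y\ge k/\gamma_*$, we have $(1+\frac1T\operatorname{tr}Y)^{-1}\le\zeta/\delta=\mathcal O(\delta)$.

Define $\gamma_e\le\gamma_*$ in the same way as $\gamma_*$, with $X_e$ in place of $X$. Put $B=\gamma_e(X_eX_e^{\mathsf T}+\gamma_e)^{-1}$ and $U=(Xe)^{\mathsf T}BXe$. Then $0\preceq B\preceq1$, $\operatorname{tr}B=k$ and $B\preceq\gamma_*Y_e$. By (16), $e^{\mathsf T}Pe\le\zeta(1+1/U)$.

The vector $\Omega e$ is independent of $(X_0,B)$. Integrating it out gives, for $t>0$,
$$\mathbb E\exp(-t\kappa^2TU)\le\mathbb E\det(I+2tB)^{-1/2}\le(1+2t)^{-k/2}.$$
Integrating against $t^{p-1}dt$ shows that the negative moments of $\kappa^2TU$ are at most those of $\chi^2_k$. Thus $1/U=\mathcal O(\delta^{-1})$, which proves (17). ∎

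### 4.4. First-order estimates

Let $\partial$ denote differentiation in the direction $\mathbf Z'$, so that $\partial G=-G\mathbf Z'G$. For a matrix function $V$ and a scalar function $f$ of $\mathbf Z$, put
$$\mathfrak d(V)=\operatorname{tr}(\mathbf ZV)-\mathbb E'\operatorname{tr}(\mathbf Z'\partial V),\qquad\langle V,f\rangle=\mathbb E'[\operatorname{tr}(\mathbf Z'V)\,\partial f].$$
Gaussian integration by parts reads
$$\mathbb E[\mathfrak d(V)f]=\mathbb E\langle V,f\rangle. \tag{18}$$
All functions used below are $C^1$ outside $\{\operatorname{rank}X<n\}$, a set of codimension $k+1\ge2$. They and their derivatives are polynomially bounded in $\|X\|$ and $\|Y\|$, with degree independent of $n,T$. So (15) justifies (18) for large $k$.

If $D=\mathfrak d(V)+\mathcal E$, taking $f=D^{p-1}$ with $p$ even and applying Hölder's inequality gives
$$\|D\|_{L^p}^2\le C_p\big(\|\mathcal E\|_{L^p}^2+\|\langle V,D\rangle\|_{L^{p/2}}\big). \tag{19}$$
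For $f$ linear in $\mathbf Z'$, write $|f|'=(\mathbb E'f^2)^{1/2}$. By (8), $|\operatorname{tr}(\mathbf Z'B)|'\lesssim\|B\|_F/\sqrt T$.

**Lemma 4 (Traces)** *For deterministic $B$ with $\|B\|\le1$, we have $\frac1T\operatorname{tr}B(G-M)=\mathcal O(1/k)$.*

**Proof.** Let $D=\frac1T\operatorname{tr}B(G-\hat M)$ and $V=-GB\hat M/T$. From $G-\hat M=-\hat M(\mathbf Z+\Sigma[G])G$ and (10),
$$D=\mathfrak d(V)+\frac1{T^2}\sum_\iota\operatorname{tr}(K_\iota GL_\iota GB\hat M)-\frac1T\mathbb E'\operatorname{tr}(\mathbf Z'GB\,\partial\hat M).$$
The middle term is at most $C\|G\|_F^2\|\hat M\|/T^2=\mathcal O(1/k)$ in absolute value.

For any $B'$ not depending on $\mathbf Z'$, with $\|B'\|=\mathcal O(1)$, Lemma 3 gives
$$\big|\tfrac1T\operatorname{tr}(B'\partial G)\big|'=\mathcal O\Big(\frac1{k\sqrt\delta}\Big),\qquad\big|\tfrac1T\operatorname{tr}(\mathbf Z'GB')\big|'=\mathcal O\Big(\frac{\sqrt\delta}k\Big).$$
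Also $\partial\hat M=\sum_\iota\frac1T\operatorname{tr}(L_\iota^{\mathsf T}\partial G)\,\hat MK_\iota\hat M$. By Cauchy–Schwarz, both the last term of $D$ and $\langle V,D\rangle$ are $\mathcal O(k^{-2})$. So (19) gives $D=\mathcal O(1/k)$.

By (14) and (10), it follows that
$$\operatorname{res}(\hat\Theta)=\|\Sigma[\hat M-G]\|+\tfrac1T|\operatorname{tr}[\hat M-G]_{11}|=\mathcal O(1/k).$$
Lemma 1(ii) now gives $\|\hat M-M\|\le\|\hat M\|\|M\|\|\hat\Theta-\Theta\|=\mathcal O(1/k)$. ∎

From here until Section 4.6, rescale $r$ so that $\mu=1$. Then $\|y\|\asymp1$. Put
$$\Lambda=\mathbb E'\mathbf Z'G\mathbf Z'-\Sigma[M]=\frac1T\sum_\iota\Big(\operatorname{tr}\big(L_\iota^{\mathsf T}(G-M)\big)K_\iota+K_\iota GL_\iota\Big).$$
Lemmas 3 and 4 give, for deterministic unit $z$,
$$\|\Lambda\|=\mathcal O(1/k),\qquad z^{\mathsf T}\Lambda\xi=\sqrt F\,\mathcal O(1/k). \tag{20}$$
For the second bound we used $|z^{\mathsf T}K_\iota GL_\iota\xi|\le\|GK_\iota^{\mathsf T}z\|\|L_\iota\xi\|$.

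**Lemma 5 (Linear forms)** *We have $F-1=\mathcal O(k^{-1/2})$, and $z^{\mathsf T}(\xi-y)=\mathcal O(k^{-1/2})$ for deterministic unit $z$.*

**Proof.** Since $\xi-y=-M(\mathbf Z+\Sigma[M])\xi$, every deterministic $z$ satisfies
$$z^{\mathsf T}(\xi-y)=\mathfrak d\big(-\xi(Mz)^{\mathsf T}\big)+(Mz)^{\mathsf T}\Lambda\xi. \tag{21}$$
By (10), the corresponding bracket in (19) is
$$\frac1T\sum_\iota\Big[\big((Mz)^{\mathsf T}K_\iota Gz\big)\big(\xi^{\mathsf T}L_\iota\xi\big)+\big((Mz)^{\mathsf T}K_\iota\xi\big)\big(\xi^{\mathsf T}L_\iota Gz\big)\Big]. \tag{22}$$
For $z=\rho$, the left side of (21) is $F-1$, and (22) equals
$$\Gamma:=2y^{\mathsf T}\Sigma[\xi\xi^{\mathsf T}]\xi=F^{3/2}\,\mathcal O(1/k).$$
So (19), (20) and Hölder's inequality give
$$\|F-1\|_{L^p}^2\le C_pk^{-1}(1+\|F-1\|_{L^p})^{3/2}.$$
The norm is finite because $F\le\|r\|^2/T$. Since $3/2<2$, the first claim follows. For unit $z$, (22) is then $\mathcal O(1/k)$ by Lemma 3, and (19) gives the second claim. ∎

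### 4.5. Proof of Theorem 1

Put $\vartheta=c+\|w\|^2\lesssim1$. Lemma 2 gives $s^2\gtrsim\vartheta/k$. Also $\vartheta k\ge nk/T\ge\frac12\min(n,k)$.

**Lemma 6 (Stein kernel)** $\Gamma-s^2=\mathcal O(\sqrt\vartheta\,k^{-3/2})$.

**Proof.** Summing Lemma 5 over $n$ coordinates gives $\|\xi_2-w\|^2=\mathcal O(n/k)$. Hence $\|\xi_2\|^2=\mathcal O(\vartheta/\delta)$.

Let $B$ be deterministic, symmetric, of norm at most one, and supported on one diagonal block. Put $\beta=1$ for the first block and $\beta=\sqrt\vartheta$ for the second. Then
$$\|B\xi\|=\mathcal O(\beta/\sqrt\delta),\qquad\|By\|\lesssim\beta,\qquad\|\Sigma[MBM]\|\lesssim\tfrac1T\operatorname{rank}B\lesssim\beta .$$
Take $D=\xi^{\mathsf T}B(\xi-y)-\xi^{\mathsf T}\Sigma[MBM]\xi$ and $V=-\xi\xi^{\mathsf T}BM$. Differentiating both factors $\xi$ in $V$, we find
$$D=\mathfrak d(V)+\xi^{\mathsf T}BM\Lambda\xi+\xi^{\mathsf T}\big(\mathbb E'\mathbf Z'GBM\mathbf Z'-\Sigma[MBM]\big)\xi .$$
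The matrix in parentheses has norm $\mathcal O(1/k)$, by (10) and Lemmas 3 and 4. So the last two terms are $\mathcal O(1/(\delta k))$. This is $\mathcal O(\beta/(\delta\sqrt k))$, because $\beta^2k\ge1/2$.

Next, $\partial D=-(2B\xi-By-2\Sigma[MBM]\xi)^{\mathsf T}G\mathbf Z'\xi$. Therefore
$$|\partial D|'=\mathcal O\Big(\frac\beta{\delta^2\sqrt T}\Big),\qquad|\operatorname{tr}(\mathbf Z'V)|'=\mathcal O\Big(\frac\beta{\delta\sqrt T}\Big).$$
By (19), $D=\mathcal O(\beta/(\delta\sqrt k))$.

Put $\Delta=\Sigma[\xi\xi^{\mathsf T}]-\Xi$. Self-adjointness of $\Sigma$ and Lemma 5 give
$$\tfrac1T\operatorname{tr}B(\xi\xi^{\mathsf T}-\mathcal U-M\Delta M)=\tfrac1T\big(D+(\xi-y)^{\mathsf T}By\big)=\mathcal O(\beta k^{-3/2}). \tag{23}$$
Apply this to the symmetric parts of the $L_\iota$. By (10), $\Delta-\Sigma[M\Delta M]$ has norm $\mathcal O(k^{-3/2})$, and its first block has norm $\mathcal O(\sqrt\vartheta\,k^{-3/2})$.

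Now apply (23) to $B=\operatorname{diag}(I_T,0)$. By (14) and Lemmas 2 and 5,
$$\tfrac1T\operatorname{tr}[M\Delta M]_{11}=\frac{F-1}k+\mathcal O(k^{-3/2})=\mathcal O(k^{-3/2}).$$
Lemma 1(iii) yields $\|\Delta\|=\mathcal O(k^{-3/2})$. Since $\|\Phi([M\Delta M]_{22})\|\lesssim c\|\Delta\|$, we also get $\|\Delta_{11}\|=\mathcal O(\sqrt\vartheta\,k^{-3/2})$. Finally,
$$\begin{aligned}\frac{\Gamma-s^2}2={}&v^{\mathsf T}\Delta_{11}v+w^{\mathsf T}\Delta_{22}w\\&+\frac1T\sum_q\Big[(\xi_2^{\mathsf T}S_q\xi_2)\,v^{\mathsf T}J^q(\xi_1-v)+(\xi_1^{\mathsf T}J^q\xi_1)\,w^{\mathsf T}S_q(\xi_2-w)\Big].\end{aligned}$$
Each of the three terms is $\mathcal O(\sqrt\vartheta\,k^{-3/2})$, by the preceding bounds, Lemma 5 and $\|w\|\le\sqrt\vartheta$. ∎

We use Stein's bound [12, Theorem 3.3.1]. For continuous $h:\mathbb R\to[0,1]$ and $g\sim\mathcal N(0,1)$, the equation $f'(t)-tf(t)=h(t)-\mathbb Eh(g)$ has a $C^1$ solution with $|f|\le\sqrt{\pi/2}$ and $|f'|\le2$.

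Put $U=(F-1)/s$. Equation (21) with $z=\rho$, together with (18), gives
$$\mathbb E[Uf(U)]=s^{-2}\,\mathbb E[\Gamma f'(U)]+s^{-1}\,\mathbb E[y^{\mathsf T}\Lambda\xi\,f(U)].$$
By Lemma 6 and (20),
$$|\mathbb Eh(U)-\mathbb Eh(g)|\lesssim\frac{\sqrt\vartheta}{k^{3/2}s^2}+\frac1{ks}\lesssim\frac1{\sqrt{\vartheta k}}\lesssim\frac1{\sqrt{\min(n,k)}} .$$
The supremum over such $h$ is the total variation distance, so (5) holds. Lemmas 1 and 2 give the other assertions. ∎

### 4.6. Proofs of the corollaries

**Corollary 1.** For the normalized $A$, let $d=\sum_i\min(1,\lambda_i(A))$. By (2), $d\lesssim L$. The matrix $A$ is the sum of a matrix of rank at most $d$ and one of nuclear norm at most $d$. By (11) and the resolvent identity, for $\Theta'\asymp1$,
$$\big\|M(\Theta')-M(\Theta')|_{A=0}\big\|_*\lesssim d. \tag{24}$$
So the solution $\Theta^\circ\asymp1$ for $A=0$ has $\operatorname{res}(\Theta^\circ)\lesssim d/T$. Lemma 1 gives $\Theta/t\preceq\Theta^\circ\preceq t\Theta$ with $t-1\lesssim d/T$. The same comparison holds for the blocks $M_1$, whence $|\mu^\circ-\mu|\lesssim\mu d/T$. By (6), $s\gtrsim\mu\sqrt n/T$. The two Gaussian laws are therefore at distance at most $|\mu^\circ-\mu|/s\lesssim L/\sqrt n$. ∎

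**Corollary 2.** Assumption 1 holds for large $n$ by (2), and $d$ is bounded. Here $S_q=\sigma^{|q|}O^{-q}/(1-\sigma^2)$. By (24) and the hypothesis on traces, $\bar\Theta=\operatorname{diag}(I_T,(1-\sigma^2)^{-1}I_n)$ has residual $o(1)$. So $\|M-M(\bar\Theta)\|\to0$.

The normalized $A$ is bounded, so $\|\rho\|^2$ is of order $\mu$. It follows that
$$y=\sqrt\delta\binom{\bar r}{(1-\sigma^2)A\bar r}+o(\sqrt\mu),\qquad\mu\sim\delta(\alpha_0+\beta_0).$$
Put $\theta_q=(\alpha_q+\beta_q)/(1-c\sigma^{2|q|})$. Then $\theta_q-\alpha_q=\beta_q+c\sigma^{2|q|}\theta_q=O(\mu\sigma^{|q|})$. Define
$$\bar\Xi=\frac\delta T\sum_q\operatorname{diag}\big((\theta_q-\alpha_q)J^q,\ \theta_qS_q\big).$$
By (24), replacing $M$ by $\operatorname{diag}(I_T,-(1-\sigma^2)I_n)$ changes $\Sigma[M\bar\Xi M]$ by $o(\mu/T)$ in norm. For fixed $q,q'$,
$$\tfrac1T\operatorname{tr}(J^{-q}J^{q'})=\boldsymbol\delta_{qq'}+o(1),\qquad\tfrac{(1-\sigma^2)^2}T\operatorname{tr}(S_q^{\mathsf T}S_{q'})=c\sigma^{2|q|}\boldsymbol\delta_{qq'}+o(1).$$
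Dominated convergence then gives $\|\bar\Xi-\Sigma[yy^{\mathsf T}+M\bar\Xi M]\|=o(\mu/T)$.

Since $\delta$ is bounded below, (13) and Lemma 1(iii) imply $\|\Xi-\bar\Xi\|=o(\mu/T)$. Hence
$$s^2=\frac{2\delta^2}T\sum_q\big[(\theta_q-\alpha_q)\alpha_q+\theta_q\beta_q\big]+o(\mu^2/T).$$
By (6) the remainder is $o(s^2)$, which proves (7). ∎
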